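# A Converse to Bilevel Integer Complementary Slackness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which functions are value functions of bilevel integer programs with integer data, nonnegative integer lower-level variables and bounded lower-level feasible sets. Zhang and Özaltın showed that these functions obey complementary slackness. We prove the converse: if slacks are counted as variables, every function that obeys complementary slackness is such a value function, with the same number of rows but possibly different columns. The class coincides with the differences of two integer programming value functions, and with the Presburger-definable Lipschitz functions that are linear on the multiples of some point of every ray. We also measure the cost of changing the columns. If the numbers of rows and original columns are fixed, polynomially many columns in the largest entry Δ suffice, and Ω(Δ/log² Δ) can be necessary. If the number of rows grows, exponentially many can be necessary. For one row with positive entries, the largest entry needed in the worst case is exp(Δ^{1/2+o(1)}).

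**Keywords:** Bilevel Programming; Integer Programming; Value Functions; Complementary Slackness

## 1 Introduction

Bilevel programs describe two decision makers who act in turn. The *leader* moves first, and the *follower* then solves a problem that depends on this move. When only the follower's right-hand sides are affected, the leader's benefit from the response is a function $\phi$ of the right-hand side, called the value function of the bilevel integer program (BIP). Exact algorithms tabulate or bound this function [5, 15], and they rely on whatever structure it has.

Zhang and Özaltın [15] observed that $\phi$ need not be monotone or superadditive. They proved that it nevertheless obeys *bilevel integer complementary slackness*: it is additive on the parts of an optimal response. We ask whether anything else is true of $\phi$. Complementary slackness does not mention the follower's objective and contains no optimality inequality. Must a function that obeys it come from an optimizing follower?

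We prove that it must, provided that slacks are counted as variables and the columns may be changed. The proof gives an explicit follower, a closed form for BIP value functions, and an intrinsic test for recognizing them. We then bound the size of the follower from above and below.

The closest earlier results are as follows. Blair and Jeroslow [3] identified the value functions of integer programs (IPs) with the Gomory functions. Eisenbrand and Rothvoss [8] and Ligthart [12] recently proved that single-level value functions are convex on cosets of a sublattice, in the minimization convention. Basu et al. [2] characterized, up to closure, the *sets* that rational mixed-integer bilevel programs can represent with arbitrarily many auxiliary variables and constraints. Hempel et al. [11] showed that every continuous piecewise affine function is a linear image of the solution of a parametric linear program.

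Following Arnold [1], Sturmfels [14] studied rules that select one nonnegative integer solution of $Az=\beta$ for each feasible $\beta$ and are closed under taking subvectors. He showed that for $A=(1,3,4,7)$ some such rule is induced by no linear objective. Thus, for a fixed matrix, closure under subvectors is weaker than optimality.

Our main result differs from [2] because it concerns functions and permits no auxiliary rows. It differs from [3] because the functions have no superadditivity to exploit. It shows that the obstruction in [14] disappears from value functions once columns can be added. To our knowledge, no characterization of BIP value functions was previously available.

Section 2 gives the definitions. Section 3 states the characterization and derives the consequences of complementary slackness. Section 4 constructs the follower, Section 5 studies its size, and Section 6 lists open questions.

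## 2 Model formulation

We use the notation of [15]. All data are integers, and so are all vectors unless stated otherwise. After the leader selects $x$, the follower faces the right-hand side $\beta=b-Bx$ and chooses from
$$S(\beta)=\{y\in\mathbb Z^n_+\mid Ay\le\beta\},\qquad A\in\mathbb Z^{m\times n}.$$
We call $A$ *admissible* if $S(\mathbf 0)=\{\mathbf 0\}$, which holds exactly when every $S(\beta)$ is finite. Its *domain* is $\mathbf B=\{\beta\in\mathbb Z^m\mid S(\beta)\neq\emptyset\}$. For $\beta\in\mathbf B$, let
$$\psi(\beta)=\max\{t^Ty\mid y\in S(\beta)\},\qquad \phi(\beta)=\max\{d^Ty\mid t^Ty\ge\psi(\beta),\ y\in S(\beta)\},$$
with optimal solution sets $\widehat{opt}(\beta)$ and $opt(\beta)$, respectively.

A function $f:\mathbf B\to\mathbb Z$ is a *BIP value function* if $f=\phi$ for some $(A,t,d)$ with $A$ admissible and with domain $\mathbf B$. We call this triple a *representation* of $f$. Taking $d=t$ shows that every IP value function $\psi$ is a BIP value function.

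Let $\bar A=[A\ \ I]$, write $z=(y,s)$ for a solution with its slacks, and pad objective vectors with zeros. Then $\mathbf B=\bar A\,\mathbb Z_+^{n+m}$. By admissibility, no nonempty sum of nonzero elements of $\mathbf B$ vanishes. We have $\mathbf B=\mathbb Z^m_+$ exactly when $A\ge0$.

**Definition 1.** Let $A$ be admissible with domain $\mathbf B$. A function $f:\mathbf B\to\mathbb Z$ satisfies *complementary slackness* with respect to $(A,d)$ if every $\beta\in\mathbf B$ has some $\hat y\in S(\beta)$ such that
$$f(Ay+s)=d^Ty\qquad\text{for all }\ \mathbf 0\le y\le\hat y,\ \ \mathbf 0\le s\le\beta-A\hat y. \tag{1}$$

The cases $s=\mathbf 0$ and $s=\beta-A\hat y$ are the identities of [15, Proposition 4]. The cases $y=\mathbf 0$ and $y=\hat y$ are those of [15, Lemmas 3 and 4].

**Definition 2.** A function $f:\mathbf B\to\mathbb Z$ is

- *definable* if its graph is first-order definable in Presburger arithmetic $(\mathbb Z,+,\le)$;
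- *Lipschitz* if the increments $f(\beta+e_i)-f(\beta)$ are bounded;
- *ray-linear* if every $\beta\in\mathbf B$ has an integer $q\ge1$ with $f(jq\beta)=jf(q\beta)$ for all $j\in\mathbb Z_+$.

Passing through the componentwise maximum of $\beta$ and $\beta'$ shows that a Lipschitz function satisfies $|f(\beta)-f(\beta')|\le C\|\beta-\beta'\|_1$ for some constant $C$.

## 3 The value functions of bilevel integer programs

### 3.1 Known results

A *Gomory function* is built from rational linear functions by nonnegative rational combinations, minima and floors. If arbitrary rational combinations are allowed, we call the result a *signed Gomory function*.

**Proposition 1.** *The following results are known.*

*(i) [7, 9] Let $\Delta\ge1$ bound the absolute values of the entries of $\bar A$, and let $\gamma=(2m\Delta+1)^m$. Every $z$ with $\bar Az=\mathbf 0$ is a sum of vectors $g$ such that $\bar Ag=\mathbf 0$, $\|g\|_1\le\gamma$, and each $g_j$ lies between $0$ and $z_j$.*

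*(ii) [6] The domain of a definable function can be partitioned into finitely many sets on which the function is affine. Each set is a Boolean combination of linear inequalities and congruences with integer coefficients.*

*(iii) [3] Every IP value function agrees on its domain with a Gomory function.*

We also use Dickson's lemma: every infinite sequence in $\mathbb Z^k_+$ has terms $z^i\le z^j$ with $i<j$.

### 3.2 The characterization

**Theorem 1.** *Let $\mathbf B$ be the domain of an admissible matrix. For $f:\mathbf B\to\mathbb Z$, the following are equivalent.*

*(i) $f$ is a BIP value function.*

*(ii) $f$ satisfies complementary slackness with respect to some $(A,d)$.*

*(iii) $f$ is definable, Lipschitz and ray-linear.*

*(iv) $f$ is the difference of two IP value functions with domain $\mathbf B$.*

*(v) $f$ agrees on $\mathbf B$ with a signed Gomory function.*

*In this case, $f$ has a representation in which $d^Ty=f(\beta)$ for every $y\in\widehat{opt}(\beta)$, so that the optimistic and pessimistic values coincide.*

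The proof is completed in Section 4.2.

**Remark 1.** No condition in (iii) can be dropped. On $\mathbb Z_+$, the function $\min\{\beta,1\}$ fails only ray-linearity, and $\beta\cdot(\beta\bmod2)$ fails only the Lipschitz condition. The indicator of $\{1,3,9,\dots\}$ fails only definability. With $A=(1)$, $d=1$ and $\hat y=f(\beta)$, this indicator satisfies (1) for $s=0$ and $s=\beta-A\hat y$. Hence the intermediate slacks in Definition 1 are needed.

### 3.3 Consequences of complementary slackness

The first lemma combines the usual weighting of lexicographic objectives with the exchange argument behind complementary slackness [13, 15].

**Lemma 1.** *Let $M>\gamma\|d\|_\infty$ be an integer and $w=Mt+d$. Then $opt(\beta)=\operatorname{argmax}\{w^Ty\mid y\in S(\beta)\}$ for all $\beta\in\mathbf B$. Moreover, $\phi$ satisfies (1) for every $\hat y\in opt(\beta)$.*

*Proof.* Let $\hat z$ be an element of $opt(\beta)$ with its slacks, and let $z$ be feasible for $\beta$. Decompose $z-\hat z$ by Proposition 1(i). Each $\hat z+g$ is feasible, so either $t^Tg\le-1$, or $t^Tg=0$ and $d^Tg\le0$. Thus $w^Tg\le0$, with equality only if $t^Tg=d^Tg=0$. This proves the first statement.

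Now let $\mathbf 0\le z\le\hat z$. If some $z'$ were better than $z$ under $w$ for the right-hand side $\bar Az$, then $\hat z-z+z'$ would be better than $\hat z$. Hence $z$ is optimal and $\phi(\bar Az)=d^Tz$. □

For a function $f$ that satisfies complementary slackness with respect to $(A,d)$, define
$$O=\{z\in\mathbb Z_+^{n+m}\mid f(\bar Az')=d^Tz'\text{ for all }\mathbf 0\le z'\le z\}.$$
This set is closed under taking subvectors, and Definition 1 says that $\bar AO=\mathbf B$. Write $g^+$ and $g^-$ for the positive and negative parts of $g$. Then
$$\bar Ag=\mathbf 0\ \text{ and }\ g^+,g^-\in O\quad\Longrightarrow\quad d^Tg=0. \tag{2}$$
The next lemma adapts the idea of [14, Lemma 2.2].

**Lemma 2.** *If $z\in O$ and $z_j\ge\gamma$, then $z+e_j\in O$. Consequently, membership of $z$ in $O$ depends only on the componentwise minimum $\min\{z,\gamma\mathbf 1\}$.*

*Proof.* Let $\mathbf 0\le z'\le z+e_j$, and choose $z''\in O$ with $\bar Az''=\bar Az'$. Decompose $z'-z''$ by Proposition 1(i). Each term satisfies $g^-\le z''$. It also satisfies $g^+\le z$, because $g^+\le z+e_j$ and $g_j\le\gamma\le z_j$. By (2), $d^Tz'=d^Tz''=f(\bar Az')$. □

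**Proposition 2.** *A function that satisfies complementary slackness is definable, Lipschitz and ray-linear.*

*Proof.* We verify the three properties in turn.

*i)* The set $O$ is definable by Lemma 2, and the graph of $f$ is $\{(\bar Az,d^Tz)\mid z\in O\}$.

*ii)* Choose $z,z'\in O$ with $\bar Az=\beta$ and $\bar Az'=\beta+e_i$, and let $u=z+e_{n+i}$. Then $f(\beta+e_i)-f(\beta)=d^T(z'-u)$. Decompose $z'-u$ by Proposition 1(i). Every term has $g^+\le z'$. The vectors $g^-$ sum to at most $u$, so at most one term violates $g^-\le z$. By (2), all other terms have $d^Tg=0$. Thus $|f(\beta+e_i)-f(\beta)|\le\gamma\|d\|_\infty$.

*iii)* For each $k\ge1$, choose $z^k\in O$ with $\bar Az^k=k\beta$. Infinitely many of these vectors have the same minimum with $\gamma\mathbf 1$. Among them, Dickson's lemma gives $z^k\le z^l$ with $k<l$. The vector $v=z^l-z^k$ is supported on coordinates where $z^k$ is at least $\gamma$. By Lemma 2, $z^k+jv\in O$, and so $jv\in O$, for all $j\ge0$. Therefore $f(j(l-k)\beta)=j\,d^Tv$. □

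## 4 Constructing a follower from a value function

### 4.1 Types

Let $H$ be an integer matrix with rows $h_1^T,\dots,h_r^T$ that include the unit vectors. Let $N$ be a positive integer and $L=N\mathbb Z^m$.

**Definition 3.** The *type* of $\beta\in\mathbb Z^m$ consists of its residue modulo $L$ and the numbers $h_i^T\beta$ truncated to $[-N,N]$. The pair $(H,N)$ is *adapted* to $f$ if $\mathbf B$ is a union of type classes and $f$ is affine on each of them.

Any finite family of definable functions on $\mathbf B$ has a common adapted pair. Put into $H$ all linear forms supplied by Proposition 1(ii), and let $N$ be a common multiple of the moduli that exceeds all constants in absolute value.

Write $\alpha\sqsubseteq\beta$ if $h_i^T\alpha$ lies between $0$ and $h_i^T\beta$ for every $i$. We use three facts.

- **(T1)** If $\rho\in L$, all vectors $j\rho$ with $j\ge1$ have the same type.
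- **(T2)** If $\alpha\sqsubseteq\alpha+\rho$ have the same type, so do all $\alpha+j\rho$ with $j\ge0$. Indeed, $\rho\in L$, and $h_i^T\rho\ne0$ forces $h_i^T\alpha$ to have the same sign and absolute value at least $N$.
- **(T3)** If the members of a finite $\sqsubseteq$-chain are congruent modulo $L$ and its ends have the same type, then all members have that type.

**Lemma 3.** *Let $f$ be Lipschitz and ray-linear, and let $(H,N)$ be adapted to $f$. If $\alpha\in\mathbf B$ and $\alpha\sqsubseteq\alpha+\rho$ have the same type, then $\rho\in\mathbf B$ and $f(\alpha+\rho)=f(\alpha)+f(\rho)$.*

*Proof.* By (T2), $\alpha+j\rho\in\mathbf B$ for all $j\ge0$. Hence $\rho$ lies in the rational polyhedral cone generated by $\mathbf B$, and a positive multiple of $\rho$ lies in $\mathbf B$. By (T1), $\rho\in\mathbf B$.

Since $f$ is affine on type classes, there are numbers $\mu,\mu',\nu$ with
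$$f(\alpha+j\rho)=f(\alpha)+j\mu\quad(j\ge0),\qquad f(j\rho)=\nu+j\mu'\quad(j\ge1).$$
The Lipschitz condition gives $\mu=\mu'$, and ray-linearity gives $\nu=0$. □

### 4.2 The construction

Procedure 1 assigns a cost to each column. The first term of the cost is the standard convex lifting of a hyperplane arrangement, and it prevents sign cancellations. The second term makes a single column carry the entire type of the right-hand side.

**Procedure 1.** *Construct a representation of $f$ from an adapted pair $(H,N)$.*

**Step 1: (Columns)** Let the columns of $A$ be the nonzero vectors of $\mathbf B$ that are $\sqsubseteq$-minimal in their type classes.

**Step 2: (Costs)** Set $\theta(\beta)=(r+1)\|H\beta\|_1+\kappa(\beta)$, where
$$\kappa(\beta)=\begin{cases}0,&\beta\in L,\\ r+1+|\{i\mid |h_i^T\beta|<N\}|,&\beta\notin L.\end{cases}$$

**Step 3: (Objectives)** Let $R=1+\max_i\theta(e_i)$. For each column $a$, set $t_a=R\,\mathbf 1^Ta-\theta(a)$ and $d_a=f(a)$.

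There are finitely many types, and $H$ maps each type class injectively into one orthant. By Dickson's lemma, Step 1 produces finitely many columns.

**Theorem 2.** *Let $f$ be Lipschitz and ray-linear, and let $(H,N)$ be adapted to $f$. Then Procedure 1 returns an admissible matrix with domain $\mathbf B$. For every $\beta\in\mathbf B$ and $y\in\widehat{opt}(\beta)$, we have $Ay=\beta$ and $d^Ty=f(\beta)$.*

*Proof.* The proof has three steps.

*i) Every $\beta\in\mathbf B$ is a sum of columns of total cost $\theta(\beta)$.* We use induction on $\|H\beta\|_1$. For $\beta\ne\mathbf 0$, choose a column $a\sqsubseteq\beta$ of the same type. By Lemma 3, $\rho=\beta-a$ lies in $\mathbf B\cap L$. We have
$$\|H\beta\|_1=\|Ha\|_1+\|H\rho\|_1,\qquad \kappa(a)=\kappa(\beta),\qquad \kappa(\rho)=0.$$
Thus $\theta(\beta)=\theta(a)+\theta(\rho)$, and the induction hypothesis applies to $\rho$. It follows that $A$ has domain $\mathbf B$. It is admissible because its columns are nonzero elements of $\mathbf B$.

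*ii) Structure of an optimal solution.* Let $y\in\widehat{opt}(\beta)$. If row $i$ had slack, adding the columns that step *i)* provides for $e_i$ would gain $R-\theta(e_i)>0$. Hence $Ay=\beta$, and $y$ minimizes total cost among all ways of writing $\beta$ as a sum of columns. List its columns with multiplicity as $a^1,\dots,a^p$. Then
$$\sum_l\theta(a^l)\le\theta(\beta)\le(r+1)\|H\beta\|_1+2r+1. \tag{3}$$
If some $h_i$ took both signs on these columns, we would have $\sum_l\|Ha^l\|_1\ge\|H\beta\|_1+2$, contradicting (3). So no cancellation occurs, and (3) reduces to
$$\sum_l\kappa(a^l)\le\kappa(\beta)\le2r+1.$$
In particular, at most one $a^l$ lies outside $L$.

*iii) Additivity of $f$.* Suppose that $\beta\in L$. Then every $a^l$ lies in $L$. By (T1) and (T3), all members of the chain
$$\beta\sqsubseteq\beta+a^1\sqsubseteq\dots\sqsubseteq2\beta$$
have the same type. Lemma 3 gives $f(2\beta)=f(\beta)+\sum_lf(a^l)$. It also gives $f(2\beta)=2f(\beta)$, so $f(\beta)=d^Ty$.

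Suppose that $\beta\notin L$, and let $a^1$ be the column outside $L$. We have $a^1\sqsubseteq\beta$ and $\kappa(a^1)\le\kappa(\beta)$. Therefore $|h_i^Ta^1|<N$ exactly when $|h_i^T\beta|<N$. For such $i$ the two values are equal, because they are congruent modulo $N$ and do not have opposite signs. Hence $a^1$ has the type of $\beta$. Applying (T3) and Lemma 3 to the chain $a^1\sqsubseteq a^1+a^2\sqsubseteq\dots\sqsubseteq\beta$ gives $f(\beta)=d^Ty$. □

*Proof of Theorem 1.* Lemma 1, Proposition 2 and Theorem 2 give (i)⇒(ii)⇒(iii)⇒(i), together with the last statement. By Lemma 1, $\phi$ is the IP value function for the objective $Mt+d$ minus that for $Mt$. This gives (i)⇒(iv), and Proposition 1(iii) gives (iv)⇒(v).

For (v)⇒(iii), we use induction on the formula. Every subformula has bounded denominators on $\mathbb Z^m$, and we call it definable if a positive integer multiple is. All the operations preserve definability and bounded increments. Linear combinations and minima preserve ray-linearity, by taking a common multiple of the integers $q$. Floors preserve it too, by multiplying $q$ so that the value at $q\beta$ is an integer. □

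**Remark 2.** For $\mathbf B=\mathbb Z_+$, $H=(1)$ and $N=2$, Procedure 1 returns the follower
$$\max\{y_1+8y_2+10y_3\mid y_1+2y_2+3y_3\le\beta,\ y\in\mathbb Z_+^3\}.$$
With $d=(f(1),f(2),f(3))$, it represents every $f$ with $f(0)=0$ and $f(\beta+2)=f(\beta)+f(2)$ for $\beta\ge2$. In general, $(A,t)$ depends only on $\mathbf B$, $H$ and $N$. One follower therefore serves any finite family of BIP value functions on $\mathbf B$.

### 4.3 Pairs of value functions and response maps

**Corollary 1.** *Two functions $\psi,\phi:\mathbf B\to\mathbb Z$ are the follower's and the leader's value functions of one BIP if and only if both satisfy Theorem 1(iii) and, in the lexicographic order, $F=(\psi,\phi)$ satisfies*
$$F(\beta+\beta')\ge F(\beta)+F(\beta'),\qquad F(e_i)\ge(0,0)$$
*for all $\beta,\beta'\in\mathbf B$ and all $i$.*

*Proof.* The inequalities are necessary because feasible solutions can be added and $\mathbf 0\in S(e_i)$. Conversely, take the columns of Procedure 1 for a common adapted pair, and give column $a$ the coefficients $(t_a,d_a)=F(a)$. The inequalities imply that $(t^Ty,d^Ty)\le F(\beta)$ lexicographically for every $y\in S(\beta)$. Theorem 2 supplies a solution that attains equality. □

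In particular, the IP value functions are exactly the superadditive nondecreasing BIP value functions. The next result shows that one additional row removes the ray-linearity condition. It is an integer counterpart of [11].

**Corollary 2.** *For $F:\mathbb Z^k_+\to\mathbb Z^l$, the following are equivalent.*

*(i) There are an admissible $A$ and data $t,b,B,D$ such that, for every $x\in\mathbb Z^k_+$, the set $\widehat{opt}(b-Bx)$ is nonempty and all its elements satisfy $Dy=F(x)$.*

*(ii) Every component of $F$ is definable and Lipschitz.*

*In (i), one can take $A\ge0$ with $k+1$ rows and $b-Bx=(x,1)$.*

*Proof.* Under (i), each component of $F$ has the form $\phi(b-Bx)$, so (ii) follows from Theorem 1.

Assume (ii). Let $G$ be a component of $F$, and let $(H,N)$ be adapted to $G$ with $N\ge2$. Define the Lipschitz function
$$\bar G(x)=\big(G(2Nx)-G(Nx)\big)/N.$$
By (T1) and the Lipschitz condition, $\bar G(x)=\lim_jG(jx)/j$. Hence $\bar G(jx)=j\bar G(x)$ for $j\ge0$.

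Every $x$ equals $a+\rho$, where $a\sqsubseteq x$ has the type of $x$ and belongs to a fixed finite set, and $\rho\ge\mathbf 0$. By (T2), $G(a+j\rho)$ is affine in $j\ge0$, and its slope must be $\bar G(\rho)$. Thus
$$G(x)-\bar G(x)=G(a)+\bar G(\rho)-\bar G(a+\rho)$$
is bounded.

On $\mathbb Z_+^{k+1}$, set $f(x,1)=G(x)$ and $f(x,s)=\lfloor\bar G(x)\rfloor$ for $s\ne1$. This function is definable and Lipschitz, and it is ray-linear with $q=N$. Apply Theorem 2 with a pair adapted to all $l$ of these functions, and use their vectors $d$ as the rows of $D$. □

## 5 The size of a representation

Complementary slackness lets different right-hand sides use unrelated decompositions. An optimizing follower must reconcile them all with one objective. In this section we measure what that costs. When a function satisfies complementary slackness with respect to $(A,d)$, we call $A$ a *witness* for it.

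### 5.1 Fixed numbers of rows and columns

**Theorem 3.** *Let $\Delta\ge2$.*

*(i) Fix $m$ and $n$. A function with an $m\times n$ witness whose entries are bounded by $\Delta$ in absolute value has a representation in which the number of columns and their entries are $\Delta^{O(1)}$.*

*(ii) For all large odd $\Delta$, some 0–1 function on $\mathbb Z_+^3$ has a witness with nine columns and entries at most $\Delta$, while each of its representations has $\Omega(\Delta/\log^2\Delta)$ columns.*

*Proof.* *(i)* For $\beta\in\mathbf B$, take the lexicographically largest $z\in O$ with $\bar Az=\beta$, and let $\sigma=\{j\mid z_j\ge2\gamma\}$. The columns in $\sigma$ are linearly independent. Otherwise, Proposition 1(i) gives a nonzero kernel vector $g$ supported on $\sigma$ with $\|g\|_1\le\gamma$. Lemma 2 then puts both $z\pm g$ in $O$, contradicting the choice of $z$.

Let $u=\min\{z,2\gamma\mathbf 1\}$. The set $\bar Au+\bar A_\sigma\mathbb Z_+^\sigma$ contains $\beta$, and $f$ is affine on it by Lemma 2. Extend $\sigma$ to a basis $W$ of columns of $\bar A$. A vector $\beta'$ lies in this set exactly when $W^{-1}(\beta'-\bar Au)$ is integral, nonnegative and zero outside $\sigma$.

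Let $H$ consist of the rows of the adjugates of all bases. Let $N$ be a common multiple of their determinants that exceeds $\|H\bar Au\|_\infty$ for all $\mathbf 0\le u\le2\gamma\mathbf 1$. Each of the sets above is then a union of type classes, so $(H,N)$ is adapted. Both $N$ and the entries of $H$ can be taken to be $\Delta^{O(1)}$.

Now let $a$ be a column produced by Procedure 1. Consider the pointed cone of real vectors $v$ such that each $h_i^Tv$ is zero or has the sign of $h_i^Ta$. By Cramer's rule, it has integer generators of size $\Delta^{O(1)}$. Write $a$ as a nonnegative real combination of at most $m$ of them. If a generator $v$ had coefficient at least $2N$, then $a-Nv\sqsubseteq a$ would have the type of $a$, contradicting minimality. Hence $\|a\|_\infty=\Delta^{O(1)}$, which also bounds the number of columns.

*(ii)* Let $\Delta=2K+1$ and $J\subseteq\{K,\dots,2K\}$. Set $f_J(\beta)=1$ if $\beta_3$ is odd and either $\beta_1>\beta_2$ or $\beta_1=\beta_2\in J$. Set $f_J(\beta)=0$ otherwise.

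To verify (1), cover the even part of $\beta_3$ by copies of $(0,0,2)$. If $\beta_3$ is even, leave the rest as slack. If $\beta_3$ is odd, use the decompositions below, where unit vectors are slacks and $0\le j\le K$.

| Case | Leading vector | Remaining vectors |
|---|---|---|
| $\beta_1>\beta_2$ | $(1,0,1)$ | copies of $(1,1,0)$ and $e_1$ |
| $\beta_1<\beta_2$ | $(0,1,1)$ | copies of $(1,1,0)$ and $e_2$ |
| $\beta_1=\beta_2<K$ | $e_3$ | copies of $(1,1,0)$ |
| $\beta_1=\beta_2>2K$ | $(\Delta,\Delta,1)$ | copies of $(1,1,0)$ |
| $\beta_1=\beta_2=K+j\in J$ | $(K,0,1)$ | $j(1,2,0)+(K-j)e_2$ |
| $\beta_1=\beta_2=K+j\notin J$ | $(0,K,1)$ | $j(2,1,0)+(K-j)e_1$ |

Give $(1,0,1)$ and $(K,0,1)$ the coefficient $d=1$, and give the other seven columns $d=0$. A partial sum without the leading vector has value $0$. A partial sum with it has value $f_J(\beta)$. In the last two cases this holds because the first two coordinates become equal only after all remaining vectors are added. So (1) holds.

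We now count the sets $J$ for which $f_J$ has a representation with at most $p\le K$ columns. The box $Q=[0,2K]^2\times[0,1]$ has $V=2\Delta^2$ integer points, and the values of $f_J$ on $Q$ determine $J$. Representing matrices are nonnegative, so only columns in $Q$ matter.

Perturb the padded objective $w$ of Lemma 1 to a nearby generic real vector. Each $\beta\in Q$ then has a unique optimum $z(\beta)$, and it belongs to $opt(\beta)$. The subvectors of $z(\beta)$ are also unique optima, so they have distinct images in $Q$. Thus $z(\beta)$ lies in
$$Z=\Big\{z\in\mathbb Z_+^{p+3}\ \Big|\ \prod_j(z_j+1)\le V\Big\},\qquad |Z|\le((p+3)V)^{\log_2V}=2^{O(\log^2K)}.$$
Every column $a$ used by some $z(\beta)$ has $d_a=f_J(a)\in\{0,1\}$. Hence $J$ is determined by the columns, one bit per column, and the order that the objective induces on $Z$.

These orders correspond to regions of an arrangement of at most $|Z|^2$ hyperplanes in $\mathbb R^{p+3}$, so there are at most $(|Z|^2+1)^{p+3}$ of them. In total, at most $2^{O((p+1)\log^2K)}$ sets $J$ occur. Since there are $2^{K+1}$ sets, some $f_J$ needs $\Omega(K/\log^2K)$ columns. □

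### 5.2 A growing number of rows

The next lemma uses the familiar eventual periodicity of IP optima along a ray. The point is that the same columns work for every starting point $\beta$.

**Lemma 4.** *Let $(A,t,d)$ represent a bounded function $f$, and let $\rho\in\mathbf B\setminus\{\mathbf 0\}$. There are $q\ge1$ and $z\ge\mathbf 0$ with $\bar Az=q\rho$ that have the following property. For every $\beta\in\mathbf B$, all sufficiently large $j$, and every column $a$ of $\bar A$ used by $z$,*
$$f(\beta+jq\rho+a)=f(\beta+jq\rho).$$

*Proof.* Let $\psi_w$ be the IP value function for the objective $w$ of Lemma 1. By Theorem 1, it is Lipschitz and ray-linear. Choose $q$ with $\psi_w(jq\rho)=j\psi_w(q\rho)$ for all $j\ge 0$, and let $z$ be optimal for $q\rho$.

The integer sequence $\psi_w(\beta+jq\rho)-j\psi_w(q\rho)$ is nondecreasing by superadditivity and bounded by the Lipschitz condition. It is therefore constant for large $j$. For such $j$, let $z'$ be optimal for $\beta+jq\rho$. Then $z'+lz$ is optimal for its right-hand side for every $l\ge0$. By Lemma 1,
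$$f(\beta+jq\rho+la)=f(\beta+jq\rho)+l\,d_a .$$
Since $f$ is bounded, $d_a=0$. □

**Theorem 4.** *For every $k\ge1$, some 0–1 function on $\mathbb Z_+^{k+2}$ has a witness with $3k+1$ columns and entries at most $k+1$, while each of its representations has at least $2^k-1$ columns.*

*Proof.* Number the rows $0,\dots,k+1$. Set $f(\beta)=1$ if there is an $i\in\{1,\dots,k\}$ with $\beta_{k+1}\equiv i\pmod{k+1}$ and $\beta_i>\beta_0$. Set $f(\beta)=0$ otherwise. The witness has the columns
$$(k+1)e_{k+1},\qquad e_0+e_i,\qquad ie_{k+1}\quad(d=0),\qquad\quad ie_{k+1}+e_i\quad(d=1),$$
for $i=1,\dots,k$.

To decompose $\beta$, use $(k+1)e_{k+1}$ as often as possible. If the remainder in the last row is $i\ne0$, take one leading column: $ie_{k+1}+e_i$ if $\beta_i>\beta_0$, and $ie_{k+1}$ otherwise. In this case also take $\min\{\beta_0,\beta_i\}$ copies of $e_0+e_i$. Leave the rest as slack. Partial sums that contain a leading column have value $f(\beta)$, and the others have value $0$. So (1) holds.

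Consider any representation and any nonempty $J\subseteq\{1,\dots,k\}$. Apply Lemma 4 to $\rho=e_0+\sum_{i\in J}e_i$, and let $a$ be a column used by $z$. Since $\bar A\ge0$, this column is supported on $\{0\}\cup J$. For $i\in J$, the choice $\beta=ie_{k+1}$ gives $a_i\le a_0$, and the choice $\beta=ie_{k+1}+e_i$ gives $a_i\ge a_0$. Hence $a$ is a positive multiple of $\rho$, and it is not a slack column. Different sets $J$ give different columns. □

### 5.3 A single row

Let $E(\Delta)$ be the least number with the following property: every function on $\mathbb Z_+$ that has a witness with entries in $\{1,\dots,\Delta\}$ has a representation with entries at most $E(\Delta)$. To determine its growth, we need a bound on periods that improves on $\operatorname{lcm}(1,\dots,\Delta)=e^{(1+o(1))\Delta}$. We use disjoint random events, as in the standard proof of Bollobás's set-pairs inequality [4].

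**Lemma 5.** *Let $F$ be a function on $\mathbb Z$. Suppose that every integer lies in a residue class of modulus at most $\Delta$ on which $F$ is constant. Then the least period $P$ of $F$ is at most $\exp(\Delta^{1/2+o(1)})$.*

*Proof.* The period $P$ divides $\Lambda=\operatorname{lcm}(1,\dots,\Delta)$, so every prime power dividing $P$ is at most $\Delta$. It suffices to show that $P$ has at most $\Delta^{1/2+o(1)}$ prime divisors $p>\sqrt\Delta$.

For such a prime, $p^2\nmid\Lambda$, so $\Lambda/p$ is not a period. Choose $x_p$ and $x'_p=x_p+\Lambda/p$ with $F(x_p)\ne F(x_p')$. The moduli of the given classes through these points cannot divide $\Lambda/p$. They are therefore $pk_p$ and $pl_p$, respectively, with $k_p,l_p<\sqrt\Delta$.

Color the values of $F$ red or blue at random. For some coloring, at least a quarter of these primes have $F(x_p)$ red and $F(x_p')$ blue. Let $\mathcal P$ be the set of such primes. For distinct $p,q\in\mathcal P$, the classes $x_p\bmod pk_p$ and $x_q'\bmod ql_q$ are disjoint. Since $\gcd(pk_p,ql_q)=\gcd(k_p,l_q)$ and $l_q$ divides $\Lambda/q$, we obtain
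$$x_p\not\equiv x_q\pmod{\gcd(k_p,l_q)}. \tag{4}$$

Choose $\xi$ uniformly modulo $\Lambda$. Independently, for each prime $\pi\le\Delta$, choose $\varepsilon_\pi\in\mathbb Z_+$ with
$$\Pr[\varepsilon_\pi=e]=\frac1{(e+1)(e+2)}\ge\frac1{2(e+1)^2}.$$
Let $\mathcal E_p$ be the event that $\xi\equiv x_p\pmod{k_p}$ and that, for every prime $\pi\mid k_pl_p$, the exponent of $\pi$ in $k_p$ equals $\varepsilon_\pi$.

Suppose that $\mathcal E_p$ and $\mathcal E_q$ both occur with $p\ne q$. Every prime dividing $\gcd(k_p,l_q)$ then has the same exponent in $k_p$ and $k_q$. This gcd thus divides both $k_p$ and $k_q$, so $x_p\equiv\xi\equiv x_q$ modulo it. This contradicts (4), and the events are disjoint.

Let $\tau$ be the largest number of divisors of a positive integer up to $\Delta$. The integer $k_pl_p<\Delta$ has at most $\log_2\tau$ prime divisors, and $k_p$ has at most $\tau$ divisors. Hence $\Pr[\mathcal E_p]\ge\Delta^{-1/2}\tau^{-3}$, and $|\mathcal P|\le\Delta^{1/2}\tau^3$. The result follows from the divisor bound $\tau=\Delta^{o(1)}$ [10]. □

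**Theorem 5.** $E(\Delta)=\exp(\Delta^{1/2+o(1)})$.

*Proof.* *Upper bound.* Here $\gamma=2\Delta+1$. Any $\beta\ge\beta^*:=\gamma\Delta^2$ equals $\bar Az$ for some $z\in O$. Columns with the same entry $a$ that are used by $z$ have the same coefficient $f(a)$, so we may merge them. Then $z$ uses at most $\Delta$ columns, and some $z_j\ge\gamma$. Let $a$ be the entry of that column. Lemma 2 gives
$$f(\beta+la)=f(\beta)+l\,d_j,\qquad f(la)=l\,d_j\qquad(l\ge0).$$
The ratio $\lambda=d_j/a$ is the same for any two columns obtained in this way, as we see by evaluating $f$ at the product of their entries.

It follows that $f(\beta)-\lambda\beta$ has period $\operatorname{lcm}(1,\dots,\Delta)$ for $\beta\ge\beta^*$. Its periodic extension to $\mathbb Z$ satisfies the hypothesis of Lemma 5. Let $P$ be its least period. Then $H=(1)$ and $N=P\beta^*$ are adapted to $f$, and Procedure 1 returns the columns $1,\dots,2N-1$.

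*Lower bound.* Let $k\ge2$, and let $p_i$ be the $i$th prime. Set $f(\beta)=1$ if $\beta\equiv i\pmod{kp_i}$ for some $1\le i<k$, and set $f(\beta)=0$ otherwise. Take the witness $(1,2,\dots,kp_{k-1})$ with $d_a=f(a)$.

Decompose a multiple of $k$ into copies of $k$. Decompose any $\beta\equiv i\pmod k$, $1\le i<k$, into copies of $kp_i$ and one remainder. Partial sums that contain the remainder have value $f(\beta)$, and the others have value $0$. So (1) holds.

Now take any representation and apply Lemma 4 with $\rho=1$. The function $f$ is periodic, and choosing $j$ to be a large multiple of its period shows that some entry $a$ of $\bar A$ is a period of $f$. Then $f(i+ka)=f(i)=1$, which forces $p_i\mid a$ for every $i<k$. Hence $a\ge2^{k-1}$. Since $kp_{k-1}=O(k^2\log k)$ and $E$ is nondecreasing, $E(\Delta)\ge\exp(\Delta^{1/2-o(1)})$. □

## 6 Conclusions

This article makes two contributions for bilevel programs with pure integer followers, integer data and bounded lower-level feasible sets. First, complementary slackness with slacks included characterizes their value functions. The same class is obtained from Gomory functions by allowing subtraction. Consequently, any property shared by all BIP value functions follows from complementary slackness alone. Second, recovering a follower from complementary slackness can require many more columns, or much larger ones, than are needed to state the property.

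Several questions remain open. Theorem 5 shows that one row can force very large entries, but it does not show that superpolynomially many columns are needed. The exponent in Theorem 3(i) is not determined. It would also be interesting to characterize the value functions of binary followers, and those of mixed-integer followers with real right-hand sides.
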